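# A short proof of the double exponential limit for weighted kernel density estimates, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A.S. Kartashov and A.I. Sakhanenko (2018) stated sufficient conditions for the normalized variable $\sup_{t\in\mathbb R}|\psi(t)(f_n(t)-\mathbf Ef_n(t))|$, where $f_n$ is a kernel density estimator, to converge to the double exponential law. As printed, their theorem is false: it overlooks the centering term at points where the weight $\psi$ is very large. We give a short proof that, under their assumptions, the convergence holds if and only if this non-random term satisfies one explicit condition. Thus the theorem is proved in every case in which its conclusion is true. The proof uses no earlier result on kernel estimators or on weighted Gaussian processes.

**Keywords:** kernel density estimators, double exponential distribution, Doob's inequality, Pickands' theorem.

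## 1. Introduction

Given independent random variables $X,X_1,X_2,\dots$ with a common density $f$, form the kernel estimator
$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$
For a weight $\psi\ge0$ and a set $B\subset\mathbb R$ put
$$\beta_n(B):=\sqrt{nh_n}\,\sup_{t\in B}\psi(t)\,|f_n(t)-\mathbf Ef_n(t)|,\qquad \sup\emptyset:=0 .$$
We study the convergence
$$\mathbf P\big(A_n(\beta_n(\mathbb R)-A_n)\le x\big)\longrightarrow e^{-e^{-x}}\qquad\text{for all }x\in\mathbb R,\tag{1}$$
where the numbers $A_n\sim\sqrt{2|\log h_n|}$ are specified below.

For a bounded interval, results of this kind go back to Bickel and Rosenblatt [6]. Giné, Koltchinskii and L. Sakhanenko [1] treated the whole line and unbounded weights. They used the conditions of Giné, Koltchinskii and Zinn [2] and a new limit theorem for weighted stationary Gaussian processes; see also [3]. Continuing [4], Kartashov and A.I. Sakhanenko stated (1) under much weaker assumptions in [5, Theorem 1]. Their argument takes some twenty auxiliary statements and imports the Gaussian limit theorem of [1].

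Our purpose is to prove the theorem of [5] more simply. Its statement has to be corrected first. The proof of [5, Lemma 22] takes $f_n-\mathbf Ef_n$ to be zero far from the observations, whereas only $f_n$ is zero there. The term $\psi\,\mathbf Ef_n$ that remains may be unbounded (Proposition 3). Theorem 1 below keeps the assumptions of [5] and determines exactly how this term affects the limit.

## 2. Main results

### 2.1. Main assumptions

We write $h=h_n$ and
$$l:=|\log h|,\qquad \lambda_n:=\sqrt{nhl},\qquad w:=\psi\sqrt f,$$
$$p_\delta(t):=\mathbf P(|X-t|<\delta),\qquad \overline\psi_\delta(t):=\sup_{|y|\le\delta}\psi(t+y),\qquad \hat w_n(t):=\overline\psi_{h/2}^{\,2}(t)\,p_h(t)/h,$$
$$I(t):=[t-h/2,\,t+h/2],\qquad \Delta(t):=(t-h,\,t+h).$$
The following are the assumptions of [5, Theorem 1]. We omit only the piecewise monotonicity of $w$, which is not needed.

**(A)** $\psi:\mathbb R\to[0,\infty)$ and $\sup_{\mathbb R}w=1$.

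**(H)** $h_n=n^{-\eta}s(n)$, where $0<\eta<1$ and $s$ is slowly varying.

**(K)** $K$ vanishes outside $[-1/2,1/2]$, has total variation $K_1<\infty$, and $\int K^2=1$. For some $\alpha\in(0,2]$ and $C_1>0$,
$$\int(K(v+t)-K(v))^2dv\sim C_1|t|^\alpha\qquad(t\to0).$$

**(D)** There is a finite union $D$ of disjoint non-degenerate compact intervals on which $f$ and $\psi$ are positive and $\sup_Dw=1$. As $\delta\to0$, uniformly in $t,y\in D$ with $|t-y|\le\delta$,
$$\sqrt{f(y)/f(t)}=1+o(1/|\log\delta|),\qquad \psi(y)/\psi(t)=1+o(1/|\log\delta|).$$

**($\partial D$)** $\hat w_n(a)=o(l)$ for every $a\in\partial D$.

**($\overline D$)** There is $\varepsilon>0$ such that, for all large $n$,
$$\hat w_n(t)\le\frac{\eta}{3K_1^2}\qquad\text{whenever}\quad\Delta(t)\cap D=\emptyset\ \text{ and }\ \overline\psi_{2h}(t)\le\varepsilon\lambda_n .$$

**(T)** With the same $\varepsilon$, $\ n\mathbf P(\overline\psi_{2h}(X)>\varepsilon\lambda_n)\to0$. (This is condition (14) of [5].)

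By (D), the functions $f$, $\psi$ and $w$ are continuous on $D$. Hence they are bounded and bounded away from zero there.

Let $H_\alpha$ be Pickands' constant, and put
$$\psi_\alpha(u):=\sqrt{2/\pi}\,(C_1/2)^{1/\alpha}H_\alpha\,u^{2/\alpha-1}e^{-u^2/2}.$$
Here $C_1/2$ is the value of the constant $C(\alpha)$, which [5] leaves unspecified. As in [5], $\{A_n\}$ is any sequence with
$$\int_D\psi_\alpha\big(A_n/w(y)\big)\,dy\sim h,\qquad A_n\sim\sqrt{2l}.\tag{2}$$

### 2.2. Main results

Introduce the non-random objects
$$S_n:=\{t:\psi(t)>\varepsilon\lambda_n\},\qquad b_n:=\sqrt{nh}\,\sup_{t\in S_n}\psi(t)\,|\mathbf Ef_n(t)|\in[0,\infty].$$

**Theorem 1.** *Under the assumptions of Subsection 2.1, for every $x\in\mathbb R$,*
$$\mathbf P\big(A_n(\beta_n(\mathbb R)-A_n)\le x\big)=e^{-e^{-x}}\,\mathbb 1\{A_n(b_n-A_n)\le x\}+o(1).\tag{3}$$
*Consequently, (1) holds if and only if*
$$A_n(b_n-A_n)\to-\infty.\tag{4}$$

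**Corollary 2.** *Under the assumptions of Subsection 2.1, each of the following implies (1):*

*(a) $\psi$ is bounded;*

*(b) $\sup_{t\in S_n}\psi^2(t)\,p_{h/2}(t)/h=O(l)$;*

*(c) $\psi=0$ on $\{f=0\}$, and there are $\beta\in(0,1/2)$ and $C,\delta>0$ such that $\psi(t)f^\beta(t)\le C$ and $f(t+y)\le Cf^{2\beta}(t)$ whenever $f(t)>0$ and $|y|\le\delta$.*

**Proposition 3.** *There are $K$, $\{h_n\}$ and smooth positive functions $f,\psi$ that satisfy all assumptions of [5, Theorem 1] and for which $\beta_n(\mathbb R)=\infty$ for every $n$.*

### 2.3. Comparison of conditions and proofs

By Proposition 3, some condition must be added to [5, Theorem 1]. By Theorem 1, condition (4) is the weakest possible one. It is automatic in the setting of [2], where the weight is supported on $\{f>0\}$, because conditions (D.b) and (WD.a)$_\beta$ of that paper, with $\beta<1/2$, give (c). Our counterexample borrows the idea of a very rapidly decreasing density from [2, Example 2.11].

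From [5] we keep the separation of $D$ from the rest of the line, the covering by intervals of length $h$, and integration by parts. The Gaussian approximation follows the scheme of [6], [1], [4] and [5]. The simplifications are as follows.

*Outside $D$.* The proof in [5] combines Stute's inequality with several forms of Bennett's inequality, and treats small and intermediate weights separately. We use one application of Doob's inequality to a classical martingale (see [11]). The test function $\cosh\theta s-1$ gives a single bound, proportional to the probability of the interval, and these bounds are summed by dominated convergence. The device of comparing different sample sizes, which we use in Lemma 7, appears in [2] and [5].

*Inside $D$.* The proof in [5] quotes the limit theorem [1, Corollary 4]. We replace the weight by a constant on each interval and obtain a maximum of one-dependent variables. Its limit law follows from Pickands' theorem for intervals of lengths 1 and 2, by an elementary argument of the type due to Watson [12].

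Apart from textbook facts, we use only the Komlós–Major–Tusnády theorem, Pickands' theorem and Borell's inequality. They are stated in Subsection 5.1.

## 3. Proofs of main results

Except in Subsection 3.4, the assumptions of Subsection 2.1 are in force and $n$ is large.

### 3.1. Main auxiliary propositions

Put
$$J:=\{j\in\mathbb Z:\Delta(jh)\subset D\},\qquad D_n:=\bigcup_{j\in J}I(jh),\qquad V_n:=\{t:\overline\psi_{5h/2}(t)>\varepsilon\lambda_n\}\supset S_n.$$

**Proposition 4.** *With probability tending to one, $f_n\equiv0$ on $V_n$. Moreover, $\sup_{t\in V_n}np_{h/2}(t)\to0$.*

**Proposition 5.** $\mathbf P\big(\beta_n(\mathbb R\setminus(D_n\cup S_n))>0.9A_n\big)\to0$.

**Proposition 6.** $\mathbf P\big(A_n(\beta_n(D_n)-A_n)\le x\big)\to e^{-e^{-x}}$ *for every $x$.*

They are proved in Subsection 3.6, Section 4 and Section 5, respectively.

### 3.2. Proof of Theorem 1

We have
$$\beta_n(\mathbb R)=\max\big\{\beta_n(S_n),\ \beta_n(\mathbb R\setminus(D_n\cup S_n)),\ \beta_n(D_n)\big\}.$$
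By Propositions 4 and 5, with probability tending to one the first term equals $b_n$ and the second is below $A_n+x/A_n$. Proposition 6 now gives (3). Condition (4) says precisely that, for each $x$, the indicator in (3) is eventually equal to one. □

### 3.3. Proof of Corollary 2

Since $|K|\le K_1$,
$$|\mathbf Ef_n(t)|\le K_1p_{h/2}(t)/h.\tag{5}$$
Under (b), Proposition 4 therefore gives
$$b_n^2\le K_1^2\sup_{t\in S_n}\Big(\frac{\psi^2(t)p_{h/2}(t)}h\cdot np_{h/2}(t)\Big)=o(l),$$
and (4) follows. Both other conditions imply (b). Under (a) the set $S_n$ is eventually empty, and under (c) we have $\psi^2p_{h/2}/h\le C^3$. □

### 3.4. Proof of Proposition 3

Take $K=\mathbb 1_{[-1/2,1/2)}$, $h_n=n^{-1/2}$ and
$$f(t)=c\exp(-e^{t^2}),\qquad \psi=c'f^{-1/5},$$
where $c,c'$ are chosen so that $\int f=1$ and $w(0)=1$. The function $w=c'f^{3/10}$ decreases to zero in $|t|$. Let $D=[-a,a]$, with $a$ so large that $16w^2(a)\le1/24=\eta/(3K_1^2)$. Conditions (A), (H), (K), (D) and ($\partial D$) are clear, with $\alpha=1$ and $C_1=2$.

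Suppose that $\psi(t)\le\lambda_n$. Then $e^{t^2}=O(\log n)$, so $(\log f)'=O(\log^2n)$ on $[t-2h,t+2h]$. Thus, for large $n$, we have $f\le2f(t)$ and $\psi\le2\psi(t)$ on this interval. Hence $\hat w_n(t)\le16w^2(t)$, which gives ($\overline D$) with $\varepsilon=1$. Condition (T) holds too, since
$$n\mathbf P(\overline\psi_{2h}(X)>\lambda_n)\le n\mathbf P(\psi(X)>\lambda_n/2)\le\frac{16\,n\,\mathbf E\psi^4(X)}{\lambda_n^4}=\frac{16c'^4}{l^2}\int f^{1/5}\to0 .$$

Now fix $n$ and the sample, and let $t\to\infty$. Eventually $f_n(t)=0$, while
$$\psi(t)\,\mathbf Ef_n(t)\ge\tfrac14\psi(t)f(t-h/4)=\mathrm{const}\cdot\exp\big(\tfrac15e^{t^2}-e^{(t-h/4)^2}\big)\to\infty .\qquad\square$$

### 3.5. Corollaries from Condition (K)

For a function $\rho$ put
$$T\rho(t):=h^{-1/2}\int\rho(t-hv)\,dK(v).$$
Since $\int dK=0$, for every constant $c$ we have
$$|T\rho(t)|\le K_1h^{-1/2}\sup_{y\in I(t)}|\rho(y)-c|.\tag{6}$$
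Let $F$ be the distribution function of $X$, and let $\nu_n(y):=\sum_{i\le n}(\mathbb 1\{X_i\le y\}-F(y))$. The identity $K(s)=\int\mathbb 1\{v\le s\}\,dK(v)$ gives
$$\sqrt{nh}\,(f_n-\mathbf Ef_n)=T\nu_n/\sqrt n.\tag{7}$$
If $K$ is not right-continuous, the part $K(v+)-K(v)$ of each jump is integrated against the left limit of $\rho$. The supremum in (6) then includes left limits, which changes nothing below.

### 3.6. Corollaries from Conditions (H) and (T)

**Lemma 7.** *For all $u>0$ and $c>0$,*
$$g_n(u):=n\mathbf P\big(\overline\psi_{3h_n}(X)>\lambda_n/u\big)\to0,\qquad n\,\mathbf E\exp\big\{-c\lambda_n/\overline\psi_{3h_n}(X)\big\}\to0 .$$

*Proof.* Fix an integer $d$ with $d^{\eta}>2$ and $d^{(1-\eta)/2}>2$, and let $m=\lceil n/d\rceil$. By (H), there is $n_0$ such that $h_m\ge2h_n$ and $\lambda_n\ge2\lambda_m$ for $n\ge n_0$. For these $n$,
$$g_n(2u)\le d\,m\,\mathbf P\big(\overline\psi_{2h_m}(X)>\lambda_m/u\big)\le d\,g_m(u).$$
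The first inequality and (T) give $g_n(2/\varepsilon)\to0$. By induction, $g_n(2^k/\varepsilon)\to0$ for every $k$. Since $g_n$ is non-decreasing, the first assertion follows.

The function $g:=\sup_ng_n$ is therefore finite and non-decreasing, and $g(2u)\le n_0+d\,g(u)$. So $g$ grows at most polynomially. The second quantity in the lemma equals $\int_0^\infty ce^{-cu}g_n(u)\,du$, which tends to zero by dominated convergence. □

*Proof of Proposition 4.* All the intervals $I(t)$, $t\in V_n$, lie in the set $\{y:\overline\psi_{3h}(y)>\varepsilon\lambda_n\}$. The expected number of observations in this set is $g_n(1/\varepsilon)\to0$. Both assertions follow. □

## 4. Proof of Proposition 5

### 4.1. A corollary from Doob's inequality

Put $P_n(t):=\mathbf P\big(\beta_n(I(t))>0.9A_n\big)$. This probability is zero if $\overline\psi_{h/2}(t)=0$. Also put $L:=1.08\,l/\eta$. By (H), $L\sim1.08\log n$, so $ne^{-L}\to0$.

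**Lemma 8.** *For all large $n$ and all $t$ with $0<\overline\psi_{h/2}(t)<\infty$,*
$$P_n(t)\le K_1^2\,\hat w_n(t)/l.\tag{8}$$
*If, in addition, $\hat w_n(t)\le\eta/(3K_1^2)$ and $\overline\psi_{h/2}(t)\le\varepsilon\lambda_n$, then*
$$P_n(t)\le C\,np_h(t)\big(e^{-z/2}+e^{-L}\big),\qquad z:=\frac{1.2\,\lambda_n}{K_1\overline\psi_{h/2}(t)},\tag{9}$$
*where $C$ does not depend on $n$ or $t$.*

*Proof.* Write $p=p_h(t)$. Since $F$ is uniformly continuous, $p\to0$ uniformly in $t$. As $0.9\sqrt2>1.2$, we may assume that $0.9(1-p)A_n\ge1.2\sqrt l$.

For $|y-t|\le h$, let $N(y)$ be the number of observations in $(t-h,y]$, and let $q(y)=F(y)-F(t-h)$. Given the past up to $y$, each of the other $n-N(y)$ observations avoids $(y,y']$ with probability $(1-q(y'))/(1-q(y))$. Hence $(n-N)/(1-q)$ is a martingale, and so is
$$R(y):=(1-p)\Big(n-\frac{n-N(y)}{1-q(y)}\Big)=\frac{1-p}{1-q(y)}\big(\nu_n(y)-\nu_n(t-h)\big).$$
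Its final value $Z:=R(t+h)$ is a centered binomial variable with parameters $n$ and $p$.

By (6) and (7), the event $\beta_n(I(t))>0.9A_n$ implies $\sup|R|>z$. So Doob's inequality gives
$$P_n(t)\le\mathbf E\phi(Z)/\phi(z)$$
for every even convex function $\phi\ge0$ with $\phi(z)>0$. Note that
$$\frac{np}{z^2}=\frac{K_1^2\hat w_n(t)}{1.44\,l}.\tag{10}$$
The choice $\phi(s)=s^2$ proves (8).

For (9), take $\phi(s)=\cosh\theta s-1$ with $\theta=\min\{1,2L/z\}$. The ratio (10) is now at most $1/(4L)$, so
$$np\theta^2\le(\theta z)^2/(4L)\le\theta z/2.$$
Since $\theta\le1$, we have $\mathbf Ee^{\pm\theta Z}\le\exp\{np(e^{\pm\theta}-1\mp\theta)\}\le e^{np\theta^2}$. The inequality $e^s-1\le se^s$ then gives
$$\mathbf E\phi(Z)\le e^{np\theta^2}-1\le np\,e^{\theta z/2}.$$
Finally, $\theta z=\min\{z,2L\}$ is bounded away from zero, because $z\ge1.2/(K_1\varepsilon)$. Hence $\phi(z)\ge e^{\theta z}/C$ and $P_n(t)\le Cnp\,e^{-\theta z/2}$, which implies (9). □

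### 4.2. Proof of Proposition 5

Let $\mathcal C$ consist of the points $a-h,\ a,\ a+h$ with $a\in\partial D$, and of the points $jh$, $j\in\mathbb Z$, with $\Delta(jh)\cap D=\emptyset$. The intervals $I(t)$, $t\in\mathcal C$, cover $\mathbb R\setminus D_n$. Indeed, if $\Delta(jh)$ meets both $D$ and its complement, then it contains some $a\in\partial D$, and $I(jh)\subset[a-3h/2,\,a+3h/2]$. We distinguish three kinds of points $t\in\mathcal C$.

*(i) $t\in D$.* There are boundedly many such points. Each of them either lies in $\partial D$, where $\hat w_n(t)=o(l)$, or satisfies $\Delta(t)\subset D$, so that $\hat w_n(t)=O(1)$. By (8), the sum of $P_n(t)$ over these points tends to zero.

*(ii) $t\notin D$ and $\overline\psi_{2h}(t)\le\varepsilon\lambda_n$.* Here $\Delta(t)\cap D=\emptyset$, so (9) applies by ($\overline D$). Every real number lies in at most three of these intervals $\Delta(t)$, and $X\in\Delta(t)$ implies $\overline\psi_{h/2}(t)\le\overline\psi_{3h}(X)$. Summing (9) over these points and using Lemma 7, we get
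$$\sum_tP_n(t)\le3C\Big(n\,\mathbf E\exp\Big\{-\frac{0.6\,\lambda_n}{K_1\overline\psi_{3h}(X)}\Big\}+ne^{-L}\Big)\to0 .$$

*(iii) $t\notin D$ and $\overline\psi_{2h}(t)>\varepsilon\lambda_n$.* Here $I(t)\subset V_n$. By Proposition 4 and (5), with probability tending to one,
$$\beta_n(V_n\setminus S_n)\le\sqrt{nh}\,\varepsilon\lambda_n\sup_{V_n}|\mathbf Ef_n|\le\varepsilon K_1\sqrt l\,\sup_{V_n}np_{h/2}=o(A_n).$$

Together these estimates prove the proposition. □

## 5. Proof of Proposition 6

### 5.1. Main considerations

We use three classical results.

*The Komlós–Major–Tusnády theorem* [7]. For each $n$, the sample and a Wiener process $W$ can be defined on one probability space so that
$$\sup_y\big|\nu_n(y)/\sqrt n-W(F(y))+F(y)W(1)\big|=O_{\mathbf P}(\log n/\sqrt n).$$

*Pickands' theorem* ([8], [9]; see also [10, Theorem 4]). Let $\xi$ be a continuous centered stationary Gaussian process. Suppose that its covariance satisfies $r(s)=1-c|s|^\alpha+o(|s|^\alpha)$ as $s\to0$, with $c>0$, and $r(s)<1$ for $s\ne0$. Then, for each fixed $k>0$,
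$$\mathbf P\big(\max_{[0,k]}\xi>u\big)\sim k\,(2\pi)^{-1/2}c^{1/\alpha}H_\alpha u^{2/\alpha-1}e^{-u^2/2}\qquad(u\to\infty).$$

*Borell's inequality* (see [9] or [10, Theorem 3]). Let $Y$ be a continuous centered Gaussian field on a compact set, with variances at most $\sigma^2$. Then $m:=\mathbf E\max Y<\infty$, and $\mathbf P(\max Y>u)\le e^{-(u-m)^2/(2\sigma^2)}$ for $u\ge m$.

Let $\widetilde W$ be a two-sided Wiener process, and put
$$\xi(s):=T\widetilde W(hs)=h^{-1/2}\int K(s-y/h)\,d\widetilde W(y),$$
$$M_j:=\max_{|s-j|\le1/2}|\xi(s)|,\qquad w_j:=w(jh),\qquad \zeta_n:=\max_{j\in J}w_jM_j .$$
The process $\xi$ is continuous, centered, stationary and Gaussian. Its covariance $r(s)=\int K(v)K(v+s)\,dv$ does not depend on $n$. The variable $M_j$ depends only on the increments of $\widetilde W$ over $\Delta(jh)$, so it is independent of $(M_i)_{i\le j-2}$.

By (K), $1-r(s)\sim(C_1/2)|s|^\alpha$. Also $|r(s)|<1$ for $s\neq0$, since equality in the Cauchy–Schwarz inequality would make $|K|$ periodic almost everywhere. In particular, the field $\xi(s)-\xi(s')$ on $[0,k]^2$ has maximal variance less than 4. Borell's inequality for this field shows that
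$$\mathbf P\big(\max_{[0,k]}\xi>u,\ \min_{[0,k]}\xi<-u\big)=o(\psi_\alpha(u)).$$
Pickands' theorem for $\xi$ and $-\xi$ now gives
$$\mathbf P\big(\max_{[0,k]}|\xi|>u\big)\sim k\,\psi_\alpha(u)\qquad(u\to\infty),\quad k=1,2.\tag{11}$$

### 5.2. The maximum of one-dependent variables

**Lemma 9.** $\mathbf P\big(A_n(\zeta_n-A_n)\le x\big)\to e^{-e^{-x}}$ *for every $x$.*

*Proof.* Let $u=A_n+x/A_n$. Put $E_j=\{w_jM_j>u\}$ for $j\in J$ and $E_j=\emptyset$ otherwise, and let $q_j=\mathbf P(E_j)$. Since $w_j\le1$, (11) gives $q_j\sim\psi_\alpha(u/w_j)$ uniformly in $j\in J$, and $\max_j q_j\to0$.

*Step 1: $\sum_j q_j\to e^{-x}$.* By (D), uniformly in $j\in J$ and $y\in I(jh)$,
$$\frac{u^2}{2w_j^2}=\frac{A_n^2}{2w^2(y)}+\frac x{w^2(y)}+o(1).$$
Averaging over $y\in I(jh)$ and summing over $j$, we obtain
$$\sum_jq_j\sim\int_{D_n}e^{-x/w^2(y)}\mu_n(dy),\qquad\mu_n(dy):=h^{-1}\psi_\alpha\big(A_n/w(y)\big)\,dy .$$
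By (2), $\mu_n(D)\to1$. The set $D\setminus D_n$ has length $O(h)$, so $\mu_n(D\setminus D_n)\to0$. For each $\delta\in(0,1)$, the relation $A_n^2\sim2l$ gives
$$\mu_n\{y\in D:w(y)\le1-\delta\}\le h^{-1+(1-\delta)^{-2}+o(1)}\to0 .$$
Since $e^{-x/w^2}$ is bounded on $D$ and $w\le1$, the integral tends to $e^{-x}$.

*Step 2: $\sum_j\mathbf P(E_{j-1}\cap E_j)\to0$.* Let $j-1,j\in J$ and $v=u/\max\{w_{j-1},w_j\}\ge u$. By (11), uniformly in $j$,
$$\mathbf P(E_{j-1}\cap E_j)\le\mathbf P(M_0>v,\,M_1>v)=2\mathbf P(M_0>v)-\mathbf P(\max\{M_0,M_1\}>v)=o(\psi_\alpha(v)).$$
The right side is $o(q_{j-1}+q_j)$, so the claim follows from Step 1.

*Step 3.* Let $Q_j$ be the probability that none of the events $E_i$, $i\le j$, occurs. Since $E_j$ is independent of $(E_i)_{i\le j-2}$,
$$0\le q_jQ_{j-2}-(Q_{j-1}-Q_j)\le\mathbf P(E_{j-1}\cap E_j).$$
Also $0\le Q_{j-2}-Q_{j-1}\le q_{j-1}$. Therefore
$$|Q_j-(1-q_j)Q_{j-1}|\le\mathbf P(E_{j-1}\cap E_j)+q_{j-1}q_j .$$
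The sum of the right sides tends to zero. Iterating in $j$, we find
$$\mathbf P(\zeta_n\le u)=\prod_j(1-q_j)+o(1)\to e^{-e^{-x}}.\qquad\square$$

### 5.3. Proof of Proposition 6

By (6), $TF=O(\sqrt h)$ uniformly on $D_n$. So (6), (7) and the Komlós–Major–Tusnády theorem give
$$\beta_n(D_n)=\sup_{D_n}\psi\,|T(W\circ F)|+O_{\mathbf P}\Big(\frac{\log n}{\sqrt{nh}}+\sqrt h\Big).$$
The remainder is $o_{\mathbf P}(1/A_n)$ by (H). The process $W\circ F$ has the same law as $G(y):=\int_{-\infty}^y\sqrt f\,d\widetilde W$, so it remains to study $\sup_{D_n}\psi|TG|$.

For $j\in J$ and $|y-jh|\le h$ put
$$G_j(y):=\int_{jh-h}^y\big(\sqrt f-\sqrt{f(jh)}\big)\,d\widetilde W .$$
This process differs from $G-\sqrt{f(jh)}\,\widetilde W$ by a random constant. It is a time-changed Wiener process, and by (D) its variance is bounded, uniformly in $j$, by some $\sigma_n^2=o(h/l^2)$. The reflection principle gives
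$$\mathbf P\big(\max|G_j|>2\sigma_n\sqrt l\big)\le2e^{-2l}=2h^2 .$$
The set $J$ has $O(1/h)$ elements. Hence, by (6), with probability tending to one,
$$\max_{j\in J}\ \sup_{I(jh)}\big|TG-\sqrt{f(jh)}\,T\widetilde W\big|\le2K_1\sigma_n\sqrt{l/h}=o(1/A_n).$$
By (D), $\psi$ is bounded on $D$, and $\psi=(1+o(1/l))\,\psi(jh)$ on $I(jh)$, uniformly in $j\in J$. Since $\zeta_n=O_{\mathbf P}(A_n)$ by Lemma 9, we conclude that
$$\sup_{D_n}\psi|TG|=(1+o(1/l))\,\zeta_n+o_{\mathbf P}(1/A_n)=\zeta_n+o_{\mathbf P}(1/A_n).$$
Proposition 6 now follows from Lemma 9. □

## References

[1] E. Giné, V. Koltchinskii, L. Sakhanenko, *Kernel density estimators: convergence in distribution for weighted sup-norms*, Probability Theory and Related Fields, **130**:2 (2004), 167–198.

[2] E. Giné, V. Koltchinskii, J. Zinn, *Weighted uniform consistency of kernel density estimators*, Annals of Probability, **32**:3B (2004), 2570–2605.

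[3] L. Sakhanenko, *Asymptotics of suprema of weighted Gaussian fields with applications to kernel density estimators*, Theory of Probability and its Applications, **59**:3 (2015), 415–451.

[4] A.S. Kartashov, A.I. Sakhanenko, *About conditions of Gaussian approximation of kernel estimates for distribution density*, Siberian Electronic Mathematical Reports, **12** (2015), 766–776.

[5] A.S. Kartashov, A.I. Sakhanenko, *On sufficient conditions for a Gaussian approximation of kernel estimates for distribution densities*, Siberian Electronic Mathematical Reports, **15** (2018), 1530–1552.

[6] P.J. Bickel, M. Rosenblatt, *On some global measures of the deviations of density function estimates*, Annals of Statistics, **1**:6 (1973), 1071–1095.

[7] J. Komlós, P. Major, G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, **32** (1975), 111–131.

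[8] J. Pickands III, *Upcrossing probabilities for stationary Gaussian processes*, Transactions of the American Mathematical Society, **145** (1969), 51–73.

[9] V.I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Translations of Mathematical Monographs, **148**, Providence: AMS, 1996.

[10] Z. Michna, *Remarks on Pickands theorem*, arXiv:0904.3832 (2009).

[11] G.R. Shorack, J.A. Wellner, *Empirical Processes with Applications to Statistics*, New York: Wiley, 1986.

[12] G.S. Watson, *Extreme values in samples from m-dependent stationary stochastic processes*, Annals of Mathematical Statistics, **25**:4 (1954), 798–800.
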